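# The Exact Minimax Cost of Model-Free Tracking via Averaging of Cost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A method that sees one cost sample per iteration must perturb its decision to follow a moving optimum, and it pays for every perturbation. We solve this trade-off, including the constant, for smoothly drifting strongly convex costs on $\mathbb R^n$ as the sampling period $h$ tends to zero. Let $P$ bound the root mean square of the $p$-th difference quotient of the minimizer. Let $Q$ bound that of the $q$-th difference quotient of the optimal value, with $q<2p$, and let $\sigma^2\ge0$ be the noise variance. We prove that the minimax excess cost per iteration is asymptotic to

$$\frac{4p+1}{2}\,P^{\frac{2}{4p+1}}\left[\frac{n^2h}{(2p+1)\pi}\left(\sigma^2+\frac{Q^2h^{2q}}{\binom{2q}{q}}\right)\right]^{\frac{2p}{4p+1}}.$$

This value is approached, without knowledge of the Hessian, by averaging stored cost samples gathered under differenced random perturbations. For exact samples and $q\ge1$, we also determine the best performance of deterministic methods. It is asymptotic to $\sqrt n\,Q(h/2)^q$, which is worse by a power of $1/h$.

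## 1 Introduction

Many systems must be tuned while they operate, with the current cost as the only available measurement. The standard tools perturb the decision and correlate the perturbation with the response. The perturbation may be deterministic [Kiefer and Wolfowitz, 1952, Choi et al., 2002] or random [Spall, 1992, Liu and Krstić, 2012], and randomization is known to reject arbitrary disturbances [Polyak and Tsybakov, 1990, Granichin, 2002]. Deciding how much to perturb when the optimum moves is a classical problem of dual control [Feldbaum, 1960, Jacobs and Langdon, 1970]. A moving optimum also rules out several evaluations of the same cost, which has motivated one-point methods that reuse old samples. These include residual feedback [Zhang et al., 2022, 2024], filtered schemes [Chen et al., 2022], and residual direct search [Robert and Bianchin, 2026]. Carnevale and Notarstefano [2025] store one sample for each of finitely many directions and average them. They prove practical convergence for a fixed cost and report a marked speed-up in simulations. For changing costs, Besbes et al. [2015] and Liu et al. [2025] obtain minimax regret rates with noisy samples under variation or path-length budgets, up to constant or logarithmic factors. None of these results identifies the best perturbation, the best averaging rule, or the exact performance that can be reached.

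Our main contribution answers these three questions asymptotically for smooth drift. We compute the minimax excess cost over all adaptive randomized methods and give a scheme with finite memory that attains it to any prescribed relative accuracy. The constant does not depend on the condition number. We also compute the corresponding constant for deterministic methods and find a polynomial gap. To our knowledge, these are the first exact minimax constants for one-point tracking of nonparametric drift. The result is a closed-loop counterpart of the theorem of Pinsker [1980]. Rates for causal estimation from direct observations are due to Khasminskii and Liptser [2003], and our averaging weights come from classical minimax Wiener filtering [Yovits and Jackson, 1955, Vastola and Poor, 1984]. The lower bound weighs information against regret, in the spirit of Keskin and Zeevi [2014]. Its new ingredient is a certificate in which the two cancel exactly.

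Section 2 defines the problem, and Section 3 gives the algorithm and the main theorems. Section 4 analyzes the algorithm. Section 5 proves the lower bounds, and Section 6 concludes. Appendix A contains the proofs of the lemmas and the deterministic scheme.

**Notation** We write $\|v\|_H^2=v^\top Hv$, and $\mathbf e_i$ for the canonical basis vectors. The backward shift is $B$, and $\Delta=1-B$. For a sequence, $\|\cdot\|_2$ is the $\ell_2$ norm. For a function of $B$, the symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the normalized norms on the unit circle. The horizon is $T$, and we set $h=1/T$ and $\Lambda=\log T$. The letter $C$ denotes constants that depend only on $n$ and the constants in Assumptions 1 and 2. The symbols $O$, $o$, $\asymp$ refer to $T\to\infty$. They may also depend on the fixed parameters $\gamma,\epsilon$ below, and they are uniform in all other quantities. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $1/T$.

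## 2 Problem Setup

We study the sequence of problems

$$\min_{\theta\in\mathbb R^n}\ell_t(\theta),\qquad \ell_t(\theta)=c_t+\phi_t(\theta-\theta^\star_t),\qquad t=1,\dots,T, \tag{1}$$

where $\phi_t(0)=0$ and $\nabla\phi_t(0)=0$. The minimizer $\theta^\star_t$, the optimal value $c_t$, and the shape $\phi_t$ are all unknown. One may think of a unit time interval sampled with period $h$.

**Assumption 1.** *There are constants $0<\mu\le L$ and $L_2$ such that $\mu I_n\preceq\nabla^2\phi_t\preceq LI_n$ and*

$$\|\nabla^2\phi_t(v)-\nabla^2\phi_\tau(v')\|\le L_2\big(\|v-v'\|+h|t-\tau|\big)$$

*for all $t,\tau,v,v'$.* □

We write $H_t=\nabla^2\phi_t(0)$ and measure the drift in this local metric.

**Assumption 2.** *There are integers $p\ge1$ and $0\le q<2p$ and constants $P,Q>0$ such that, with $\theta^\star_t=0$ for $t\le0$,*

$$\frac1T\sum_{t=1}^T\|\Delta^p\theta^\star_t\|_{H_t}^2\le P^2h^{2p},\qquad \frac1T\sum_{t=q+1}^T(\Delta^qc_t)^2\le Q^2h^{2q}.\qquad\square \tag{2}$$

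These are discrete Sobolev balls. The optimum starts at rest at a known point, which separates tracking from the initial search. By Cauchy–Schwarz, $\|\theta^\star_t\|\le P/\sqrt\mu$ for all $t$. For $q=0$, the sequence $c_t$ is an arbitrary disturbance of bounded power.

### 2.1 Cost Samples and Performance Index

At iteration $t$, a method applies a point $x_t\in\mathbb R^n$ and observes

$$y_t=\ell_t(x_t)+\sigma w_t .$$

The variables $w_t$ are independent standard Gaussians. The level $\sigma\in[0,1]$ may depend on $T$, and $\sigma=0$ means exact samples. The point $x_t$ is any measurable function of the past samples and of an independent random seed. The method knows $T$, $\sigma$, and the constants in the assumptions. The costs are fixed before the run. We measure performance by

$$\mathcal R=\frac1T\sum_{t=1}^T\mathbb E\big[\ell_t(x_t)-c_t\big],$$

which includes the cost of the perturbations. Let $\mathcal F_T$ be the set of cost sequences satisfying Assumptions 1 and 2. We denote by $\mathcal R^\star_T$ the infimum of $\sup_{\mathcal F_T}\mathcal R$ over all methods. The same infimum over methods that use no seed is $\mathcal R^{\rm det}_T$.

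## 3 Averaged Model-Free Tracking Algorithm

### 3.1 Algorithm Design

We define an effective noise variance $s^2$, a bandwidth $\omega$, an error level $\mathcal E$, and an amplitude $a$ by

$$s^2=\sigma^2+\frac{Q^2h^{2q}}{\binom{2q}q},\quad \omega=\Big(\frac{(2p+1)\pi P^4h^{4p}}{n^2s^2}\Big)^{\frac1{4p+1}},\quad \mathcal E=P^2\Big(\frac h\omega\Big)^{2p},\quad a^2=\frac{2p\,\mathcal E}{n}. \tag{3}$$

Let $\kappa=4p^2/((2p+1)\pi)$. From (3) and $h^q/C\le s\le C$ we obtain

$$a^4=\kappa s^2\omega,\qquad a\asymp(T\omega)^{-p},\qquad C^{-1}T^{\frac1{4p+1}}\le T\omega\le CT^{\frac{2q+1}{4p+1}}. \tag{4}$$

In particular, $1/\omega$ and $T\omega$ both grow at least like a power of $T$.

Fix $\gamma\in(0,1]$ and set $m=\lceil\gamma/\omega\rceil$. We split time into $J=\lceil T/m\rceil$ blocks $I_k=\{(k-1)m+1,\dots,km\}$. The samples of block $k$ are condensed into one stored vector $z_k$. The next lemma supplies the weights used to average these vectors.

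**Lemma 1.** *There is a real polynomial $G$, depending only on $p$ and $\gamma$, such that $G(0)=1$ and, with $S=(1-B)^pG$,*

$$\|G\|_\infty^2\le(1+C\gamma)\gamma^{-2p},\qquad \|S-1\|_2^2\le(1+C\gamma)\kappa\gamma,$$

$$\|(1-B)G\|_\infty\le C\gamma^{1-p},\qquad \|(1-B)(S-1)\|_2\le C\gamma.\qquad\square$$

Lemma 1 is proved in Appendix A.2. We write $1-S=\sum_{j=1}^D\alpha_jB^j$.

The first $m_0$ iterations of every block are reserved for occasional *curvature tests*, where

$$l=\lceil\Lambda^4(1+Ta^2)\rceil,\qquad A^2=\frac{Ta^2}{l\Lambda^2},\qquad m_0=n^2(q+1)l .$$

By (4), the ratio $l/m=O(\Lambda^4(1/m+J^{1-2p}))$ is at most a negative power of $T$.

A test runs $l$ trials for each $v=\mathbf e_i+\mathbf e_j$ with $i\le j$. A trial applies the nominal point $\hat x_t$ (see Algorithm 1) for $q$ iterations and then applies $\hat x_t+\beta Av$ once, where $\beta\in\{0,1\}$ is a fresh fair coin. The test estimates $v^\top H_tv$ by

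$$\frac{4}{lA^2}\sum_{\text{trials}}(2\beta-1)\,\Delta^qy_t, \tag{5}$$

with $t$ the last iteration of the trial. These numbers determine a symmetric matrix. Clipping its eigenvalues to $[\mu,L]$ gives the estimate $\hat H$.

It remains to define the perturbation. Let $I_k^\circ$ be $I_k$ without its first $m_0$ and last $q$ indices. For $t\in\bigcup_kI_k^\circ$, draw $\xi_t$ independently and uniformly from $\{\pm1\}^n$, and put $\xi_t=0$ elsewhere. We set

$$d_t=\binom{2q}{q}^{-1/2}\Delta^q\xi_t .$$

Summation by parts gives, for every scalar sequence $f$,

$$\sum_{t\in I_k}f_td_t=(-1)^q\binom{2q}q^{-1/2}\sum_{t\in I_k^\circ}(\Delta^qf_{t+q})\,\xi_t. \tag{6}$$

Thus the optimal value affects the algorithm only through the differences bounded in (2).

---

**Algorithm 1** Averaged Model-Free Tracking

**Initialization:** $z_k=X_k=0$ for $k\le0$.

**For** $k=1,\dots,J$:

1. Set $X_k=\sum_{j=1}^D\alpha_jz_{k-j}$.
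2. Let $t\mapsto\hat x_t$ be the polynomial of degree less than $p$ whose mean over $I_{k-j}$ is $X_{k-j}$, for $j=0,\dots,p-1$.
3. If $k-1$ is a multiple of $\lceil J/\Lambda\rceil$, run a curvature test and update $\hat H$. On all unused reserved iterations, apply $x_t=\hat x_t$.
4. On the rest of $I_k$, apply $x_t=\hat x_t+a\hat H^{-1/2}d_t$.
5. Store $z_k=X_k-\frac1{am}\hat H^{-1/2}\sum_{t\in I_k}y_td_t$, projected onto the ball of radius $T$.

---

### 3.2 Algorithm Optimality Properties

**Theorem 1.** *For every fixed $\gamma\in(0,1]$, Algorithm 1 satisfies*

$$\sup_{\mathcal F_T}\mathcal R\le\big(1+C\gamma+o(1)\big)\frac{4p+1}2\,\mathcal E.\qquad\square$$

**Theorem 2.** *Every method satisfies $\sup_{\mathcal F_T}\mathcal R\ge(1-o(1))\frac{4p+1}2\mathcal E$, even if all $\phi_t$ equal one known quadratic. Consequently,*

$$\mathcal R^\star_T=(1+o(1))\,\frac{4p+1}2\,P^{\frac2{4p+1}}\Big(\frac{n^2s^2h}{(2p+1)\pi}\Big)^{\frac{2p}{4p+1}}.\qquad\square$$

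**Theorem 3.** *Let $\sigma=0$ and $1\le q<2p$. Then*

$$\mathcal R^{\rm det}_T=(1+o(1))\,\sqrt n\,Q\,(h/2)^q.\qquad\square$$

The proofs are in Sections 4.4, 5.1, and 5.2. Table 1 lists three instances.

Table 1: Leading term of the minimax excess cost.

| Setting | All methods | Deterministic methods |
|---|---|---|
| $p=q=1$, $\sigma=0$ | $\frac52\big(\frac{Pn^2Q^2}{6\pi}\big)^{2/5}h^{6/5}$ | $\frac12\sqrt n\,Qh$ |
| $p=q=2$, $\sigma=0$ | $\frac92P^{2/9}\big(\frac{n^2Q^2}{30\pi}\big)^{4/9}h^{20/9}$ | $\frac14\sqrt n\,Qh^2$ |
| $p=q=1$, fixed $\sigma>0$ | $\frac52\big(\frac{Pn^2\sigma^2}{3\pi}\big)^{2/5}h^{2/5}$ | not treated |

With exact samples, determinism costs a factor of order $h^{-(2p-q)/(4p+1)}$. This applies to sinusoidal extremum seeking with any filters. It also applies to the scheme of Carnevale and Notarstefano [2025] with one sample per iteration and any deterministic schedule.

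**Remark 1.** *To first order, twice the excess cost of Algorithm 1 is at most*

$$na^2+\frac{n\kappa s^2\omega}{a^2}+P^2\Big(\frac h\omega\Big)^{2p}.$$

*The three terms are due to the perturbation, the estimation noise, and the lag. The choice (3) minimizes their sum and puts them in the ratio $2p:2p:1$.* □

## 4 Analysis

Section 4.1 separates the fast dynamics inside a block from the slow dynamics across blocks. Section 4.2 shows that a block acts as a noisy linear measurement of the minimizer. Section 4.3 studies the resulting linear system, and Section 4.4 combines the two.

Throughout, we fix a cost sequence in $\mathcal F_T$. We complete the last block by setting $\phi_t=\phi_T$, $\Delta^p\theta^\star_t=0$, and $\Delta^qc_t=0$ for $t>T$. This can only increase the total excess cost.

### 4.1 Two-Time-Scale Decomposition

Let $\bar\theta_k$ be the mean of $\theta^\star_t$ over $I_k$, and let $\bar H_k=H_{km}$. The fast error is $e_t=\hat x_t-\theta^\star_t$. Its mean over $I_k$ is the slow error $E_k=X_k-\bar\theta_k$. Define

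$$\eta_k=-\frac1{am}\sum_{t\in I_k}(c_t+\sigma w_t)d_t,\qquad \delta_k=z_k-\bar\theta_k-\bar H_k^{-1/2}\eta_k,$$

with $\eta_k=\delta_k=0$ for $k\le0$. On sequences indexed by $k$, the operators $B$ and $\Delta$ act on $k$, and norms are taken over $1\le k\le J$. Since $X=(1-S)z$, we have

$$E=E^0+(1-S)\delta,\qquad E^0:=-G\Delta^p\bar\theta+(1-S)(\bar H^{-1/2}\eta). \tag{7}$$

We call $E^0$ the state of the *reduced system*. To control the fast error, let $U_k=I_{k-p+1}\cup\dots\cup I_k$ and

$$b_k=m^{p-\frac12}\Big(\sum_{t\in U_k}\|\Delta^p\theta^\star_t\|^2\Big)^{\frac12},\quad v_k=b_k+\sum_{j=0}^{p-2}\|\Delta E_{k-j}\|,\quad r_k=a+\|E_k\|+v_k .$$

By (2),

$$\|b\|_2^2\le CJ(mh)^{2p}. \tag{8}$$

**Lemma 2.** *For large $T$, with all differences and norms taken inside $I_k$,*

$$\|\Delta^j(e_t-E_k)\|\le Cm^{-j}v_k\quad(0\le j<p),\qquad \|\Delta^pe\|_2\le m^{\frac12-p}v_k.\qquad\square$$

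Lemma 2 is proved in Appendix A.3.

### 4.2 Fast Subsystem Analysis

Assumption 2 allows the whole drift budget to be spent in one block. We must therefore handle errors as large as $a\sqrt J$, far above the perturbation amplitude. Put $u_t=a\hat H^{-1/2}d_t$.

**Lemma 3.** *W.o.p., $\max_k\|\eta_k\|=O(\Lambda a\sqrt J)$. Moreover, condition on the history before block $k$ and suppose that*

$$r_k\le\Lambda^2a\sqrt J. \tag{9}$$

*(a) If block $k$ contains a test, then w.o.p. $\|\hat H-\bar H_k\|=O(1/\Lambda)$. The test adds $O(lA^2)$ to the total excess cost.*

*(b) If the matrix in use satisfies $\|\hat H-\bar H_k\|\le\Lambda^{-1/2}$, then w.o.p.*

$$\|\delta_k\|\le o(1)\,(r_k+\|\eta_k\|), \tag{10}$$

$$\frac1m\sum_{t\in I_k}\phi_t(e_t+u_t)\le\frac12na^2+\frac12\|E_k\|^2_{\bar H_k}+Cv_k^2+o(1)\,r_k^2.\qquad\square \tag{11}$$

Lemma 3 is proved in Appendix A.4.

### 4.3 Reduced System Analysis

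**Lemma 4.** *We have $\|\Delta^p\bar\theta\|_2^2+\mathbb E\|\eta\|_2^2=O(Ja^2)$. Moreover, for large $T$,*

$$\mathbb E\sum_{k=1}^J\|E^0_k\|^2_{\bar H_k}\le(1+C\gamma)\,J(\mathcal E+na^2),\qquad \mathbb E\|\Delta E^0\|_2^2\le C\gamma Ja^2.\qquad\square$$

Lemma 4 is proved in Appendix A.5.

### 4.4 Proof of Theorem 1

Let $\mathcal G$ be the event that the bound on $\max_k\|\eta_k\|$ holds and that, in every block, the conclusions of Lemma 3 hold whenever its hypotheses do. By a union bound, $\mathcal G$ holds w.o.p. The projection in Step 5 ensures $\|x_t\|=O(T)$. Hence the complement of $\mathcal G$ contributes $o(a^2)$ to $\mathcal R$.

We show by induction that, on $\mathcal G$, the hypotheses of Lemma 3 hold in every block. Suppose they hold before block $k$. The polynomials $G$ and $S$ are fixed, so Lemmas 3 and 4 give $\max_j\|E_j^0\|=O(\Lambda a\sqrt J)$. Since $1-S$ has no constant term, (7) and (10) give

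$$\max_{j\le k}\|E_j\|=o(\Lambda^2)\,a\sqrt J .$$

Together with (8), this proves (9) for block $k$. The most recent test is at most $\lceil J/\Lambda\rceil$ blocks old. Lemma 3(a) and Assumption 1 then give $\|\hat H-\bar H_k\|=O(1/\Lambda)$, which completes the induction.

Next we close the loop by a small-gain argument. On $\mathcal G$, relations (7), (8), and (10) yield

$$\|E-E^0\|_2\le o(1)(\|r\|_2+\|\eta\|_2),\qquad \|r\|_2=O(\|E\|_2+a\sqrt J).$$

Moving the resulting term $o(1)\|E-E^0\|_2$ to the left, we obtain

$$\|E-E^0\|_2\le o(1)\big(\|E^0\|_2+\|\eta\|_2+a\sqrt J\big).$$

By Lemma 4, the right-hand side has second moment $o(Ja^2)$. There are $O(\Lambda)$ tests, and together they cost $O(\Lambda lA^2)=o(Ta^2)$. Summing (11) and using $mJ=(1+o(1))T$ gives

$$\mathcal R\le\frac{na^2}2+\frac1{2J}\,\mathbb E\sum_{k}\|E^0_k\|^2_{\bar H_k}+\frac CJ\big(\mathbb E\|\Delta E^0\|_2^2+\|b\|_2^2\big)+o(a^2). \tag{12}$$

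For large $T$ we have $(mh)^{2p}\le C\gamma^{2p}a^2$. By Lemma 4 and (8), it follows that

$$\mathcal R\le\tfrac12\big(1+C\gamma+o(1)\big)(2na^2+\mathcal E).$$

Since $na^2=2p\mathcal E$, the theorem is proved. □

## 5 Fundamental Limits

For both lower bounds, we take $\phi_t(v)=\frac12\|v\|_H^2$ with a fixed admissible $H$. The change of variables $v\mapsto H^{1/2}v$ lets us assume $H=I_n$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. We write $\chi_t=\chi(\Lambda th)$, so that $|\Delta^j\chi_t|=O((\Lambda h)^j)$.

### 5.1 Proof of Theorem 2

We construct a Gaussian prior on the costs. Its optimal value has a white component that imitates measurement noise and a slow component that hides the response to slow perturbations. We then show that fast perturbations cannot lower our bound on the estimation error by more than they cost.

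We may assume $\|x_t\|\le T$. Indeed, let the method apply $0$ from the first time it would leave this ball. Since $\|\theta^\star_t\|\le P$ on the class, this does not increase its cost once $(T-P)^2\ge TP^2$.

**The prior.** Fix $\epsilon\in(0,1/2)$. Let $M,F,\lambda,\iota$ be as in Appendix A.1, with cutoff $\omega$ and this $\epsilon$. Set

$$N=(1-\epsilon)s^2/a^2,\qquad \omega_1=\Lambda^2\omega .$$

Spectral densities are normalized so that the variance is their mean over $[-\pi,\pi]$. Take three independent centered stationary Gaussian sequences:

- $\vartheta_t\in\mathbb R^n$ has independent coordinates with spectral density $f=N(M^{-2}-1)$, which is supported in $[-\omega,\omega]$;
- $\zeta_t\in\mathbb R$ has spectral density $\Lambda s^2$ on $[-2\omega_1,2\omega_1]$ and zero elsewhere;
- $\tilde w_t\in\mathbb R$ is white with variance $(1-\epsilon)Q^2h^{2q}/\binom{2q}q$.

We define

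$$\theta^\star_t=\chi_t\vartheta_t,\qquad c_t=\tilde w_t+\zeta_t-\tfrac12\|\theta^\star_t\|^2 .$$

**The prior satisfies (2) w.o.p.** By (4), $N\kappa\omega=(1-\epsilon)a^2$. Hence $\mathbb E\|\Delta^j\vartheta_t\|^2=O(a^2\omega^{2j})$ for each fixed $j$. More precisely,

$$\mathbb E\|\Delta^p\vartheta_t\|^2\le\frac{nN}\pi\int_0^\omega(\omega^{2p}-\nu^{2p})\,d\nu=(1-\epsilon)P^2h^{2p}.$$

The covariance matrix of $(\Delta^p\vartheta_t)_{1\le t\le T}$ has operator norm at most $N\omega^{2p}=O(h^{2p}/\omega)$. By Gaussian concentration, this vector has norm at most $(\sqrt{1-\epsilon}+o(1))\sqrt T\,Ph^p$ w.o.p.

W.o.p. we also have $\|\Delta^j\vartheta_t\|\le\Lambda a\omega^j$ for all $|t|\le T$ and $j\le2p$. The discrete Leibniz rule then gives

$$\|\Delta^p\theta^\star_t-\chi_t\Delta^p\vartheta_t\|=O\big(\Lambda^2a\omega^p/(T\omega)\big)=o(h^p).$$

This proves the first constraint in (2).

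By the same concentration inequality, the root mean square of $\Delta^q\tilde w_t$ is at most $(\sqrt{1-\epsilon}+o(1))Qh^q$ w.o.p. Since $s^2\omega\asymp a^4$, Gaussian tail bounds and the Leibniz rule show that, w.o.p. and for all $t\le T$,

$$|\Delta^q\zeta_t|+\big|\Delta^q\|\theta^\star_t\|^2\big|=O(\Lambda^Ca^2\omega^q)=O\big(\Lambda^Ch^q(T\omega)^{q-2p}\big)=o(h^q).$$

The last step uses $q<2p$. This proves the second constraint.

Since $\|x_t\|\le T$, costs outside $\mathcal F_T$ contribute $o(a^2)$ to the prior mean $\bar{\mathcal R}$ of $\mathcal R$. It therefore suffices to bound $\bar{\mathcal R}$ from below, and we may assume $\bar{\mathcal R}\le(4p+1)\mathcal E$.

**The observation model.** Put $\tilde x_t=\chi_tx_t$ for $1\le t\le T$ and $\tilde x_t=0$ otherwise. Our assumption on $\bar{\mathcal R}$ gives $\mathbb E\|\tilde x\|_2^2=O(Ta^2)$. Observing $y_t$ is equivalent to observing

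$$Y_t:=y_t-\tfrac12\|x_t\|^2=-\tilde x_t^\top\vartheta_t+\zeta_t+w_t', \tag{13}$$

where $w'=\tilde w+\sigma w$ is white with variance $s_\epsilon^2\ge(1-\epsilon)s^2$.

Let $\Sigma_t$ be the posterior covariance of $\vartheta_t$ given the seed and $Y_1,\dots,Y_t$. The likelihood of $(\vartheta,\zeta)$ in (13) is the same as if the realized points $\tilde x_\tau$ had been chosen in advance. Hence $\Sigma_t$ equals the posterior covariance in the linear Gaussian model with those fixed points.

Finally, split $\tilde x=x^{\rm lo}+x^{\rm hi}$, where $x^{\rm lo}$ is the orthogonal projection in $\ell_2(\mathbb Z)$ onto the frequencies $[-\omega_1,\omega_1]$.

**The cost of fast perturbations.** Let $K=\lceil1/(\Lambda\omega)\rceil$ and $\bar x_t=\frac1K\sum_{j=0}^{K-1}\tilde x_{t-j}$. Expanding the squares gives

$$\frac1K\sum_{j=0}^{K-1}\sum_{t=1}^{T+K}\|\tilde x_{t-j}-\vartheta_t\|^2=\|\tilde x\|_2^2-\|\bar x\|_2^2+\sum_{t=1}^{T+K}\|\bar x_t-\vartheta_t\|^2. \tag{14}$$

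For $1\le t\le T$ and $0\le j<K$, we have

$$\tilde x_t-\vartheta_{t+j}=\chi_t(x_t-\theta^\star_t)-(1-\chi_t^2)\vartheta_t-(\vartheta_{t+j}-\vartheta_t).$$

Summed over $t$, the last two terms have second moments $O(Ta^2/\Lambda)$ and $O(Ta^2K^2\omega^2)$, both of which are $o(Ta^2)$. The $K$ remaining indices in (14) contribute $O(Ka^2)$. So the left-hand side of (14) has mean at most $2T\bar{\mathcal R}+o(Ta^2)$.

On the right-hand side, the moving average has gain at most one everywhere, and at most $\pi/(K\omega_1)\le\pi/\Lambda$ outside $[-\omega_1,\omega_1]$. Moreover, $\bar x_t$ is known at time $t$. Therefore

$$2T\bar{\mathcal R}+o(Ta^2)\ge\mathbb E\Big[\Big(1-\frac{\pi^2}{\Lambda^2}\Big)\|x^{\rm hi}\|_2^2+\sum_{t=1}^T\operatorname{tr}\Sigma_t\Big]. \tag{15}$$

**The benefit of fast perturbations.** Write $F=\sum_{j\ge0}F_jB^j$. Let $(\varphi_j)_{j\in\mathbb Z}$ be the Fourier coefficients, on the unit circle, of

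$$\lambda^{-2}\overline Ff=N\big(1/F-\lambda^{-2}\overline F\big).$$

The identity follows from $|F|=\lambda M$. Its left-hand side shows that $\varphi$ has frequencies in $[-\omega,\omega]$ and that $\|\varphi\|_2^2=O(N^2\omega)=O(s^2)$. On the right-hand side, $1/F$ is bounded and analytic with value $1$ at the origin. Hence

$$\varphi_0=N(1-\lambda^{-2}),\qquad \varphi_{-j}=-N\lambda^{-2}F_j\quad(j\ge1).$$

By (19), (20), and (4), for large $T$,

$$\sum_{j\le0}\varphi_j^2\le(1+o(1))N^2\kappa\omega=(1+o(1))(1-\epsilon)^2s^2\le(1-\epsilon/2)\,s_\epsilon^2. \tag{16}$$

Now regard the whole sequence $\tilde x$ as fixed, and choose a time $t$ and a coordinate $i$. Define $W=W_1+W_2+W_3$ by

$$W_1=\frac1{\lambda^2}\sum_{j\ge0}F_j\vartheta^i_{t-j},\quad W_2=\frac1{\Lambda s^2}\sum_{\tau\in\mathbb Z}x^{{\rm lo},i}_\tau\varphi_{\tau-t}\,\zeta_\tau,\quad W_3=\frac1{s_\epsilon^2}\sum_{\tau=1}^tx^{{\rm hi},i}_\tau\varphi_{\tau-t}\,w'_\tau .$$

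The series converge in mean square because the spectral densities are bounded. By the definition of $\varphi$,

$$\operatorname{Cov}(W_1,\vartheta^i_\tau)=\varphi_{\tau-t},\qquad \operatorname{Var}W_1=\lambda^{-2}N\iota\le N\iota .$$

The sequence $\tau\mapsto x^{{\rm lo},i}_\tau\varphi_{\tau-t}$ has frequencies in $[-2\omega_1,2\omega_1]$, where the spectrum of $\zeta$ is flat. Hence $\operatorname{Cov}(W_2,\zeta_\tau)=x^{{\rm lo},i}_\tau\varphi_{\tau-t}$. Likewise, $\operatorname{Cov}(W_3,w'_\tau)=x^{{\rm hi},i}_\tau\varphi_{\tau-t}$ for $1\le\tau\le t$.

By (13), these three covariances cancel, so $W$ is uncorrelated with $Y_1,\dots,Y_t$. Let $Z=\vartheta^i_t-\mathbb E[\vartheta^i_t\mid Y_1,\dots,Y_t]$. Then $\operatorname{Cov}(Z,W)=\varphi_0$, and $\mathbb E(Z-W)^2\ge0$ gives

$$(\Sigma_t)_{ii}\ge2\varphi_0-N\iota-\frac1{\Lambda s^2}\sum_{\tau}(x^{{\rm lo},i}_\tau)^2\varphi_{\tau-t}^2-\frac1{s_\epsilon^2}\sum_{\tau\le t}(x^{{\rm hi},i}_\tau)^2\varphi_{\tau-t}^2 .$$

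This inequality holds for every fixed $\tilde x$, so it holds for the realized sequence. Summing over $i$ and $t$ and using (16), we obtain

$$\sum_{t=1}^T\operatorname{tr}\Sigma_t\ge Tn(2\varphi_0-N\iota)-o(1)\|\tilde x\|_2^2-(1-\epsilon/2)\|x^{\rm hi}\|_2^2. \tag{17}$$

**Conclusion.** Insert (17) into (15). For large $T$, the total coefficient of $\|x^{\rm hi}\|_2^2$ is nonnegative. Using (19) and $nN\kappa\omega/(2p)=(1-\epsilon)\mathcal E$, we get

$$2\bar{\mathcal R}\ge n(2\varphi_0-N\iota)-o(a^2)\ge(1-\epsilon)\big[2(2p+1)(1-\epsilon)-1-o(1)\big]\mathcal E .$$

Letting $\epsilon\to0$ proves the lower bound. Theorem 1 with $\gamma\to0$ then gives the formula for $\mathcal R^\star_T$. □

### 5.2 Proof of Theorem 3

Let $\rho=\sqrt n\,Q(h/2)^q$ and fix $\epsilon\in(0,1)$. Run a deterministic method on the constant cost $\frac12\|\theta\|^2$. Call its points $x_t$, and let $\bar a^2=\frac1T\sum_t\|x_t\|^2$. If $\bar a^2\ge2\rho$, then $\mathcal R\ge\rho$ already.

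Otherwise, choose an eigenvector $v$ of $\sum_tx_tx_t^\top$ for the smallest eigenvalue, scaled and signed so that

$$\|v\|^2=(1-\epsilon)(2\rho-\bar a^2),\qquad \sum_t\chi_t\,x_t^\top v\le0 .$$

Consider the costs given by

$$\theta^\star_t=\chi_tv,\qquad c_t=\chi_t\,x_t^\top v-\tfrac12\chi_t^2\|v\|^2 .$$

They satisfy $\ell_t(x_t)=\frac12\|x_t\|^2$, so the method applies the same points as before.

Since $\|v\|=O(h^{q/2})$, we have $\|\Delta^p\theta^\star_t\|=o(h^p)$. Since $\bar a^2(2\rho-\bar a^2)\le\rho^2$, the root mean square of $\Delta^qc_t$ is at most

$$2^q\,\bar a\|v\|/\sqrt n+o(h^q)\le\big(\sqrt{1-\epsilon}+o(1)\big)Qh^q .$$

These costs therefore belong to $\mathcal F_T$ for large $T$. On them,

$$\mathcal R\ge\tfrac12\big(\bar a^2+(1-o(1))\|v\|^2\big)\ge(1-\epsilon-o(1))\rho .$$

Letting $\epsilon\to0$ proves the lower bound. Appendix A.6 gives a deterministic variant of Algorithm 1 that matches it. □

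## 6 Conclusions

We determined the exact asymptotic cost of tracking a smoothly drifting optimum from one cost sample per iteration, with and without randomization. Averaging stored samples is optimal to first order when it is combined with suitable weights, occasional curvature tests, and differenced random perturbations. The results hold in fixed dimension, for a known starting point and known drift budgets. Adaptation to unknown budgets, finite-horizon error terms, and the range $q\ge2p$ are not covered.

## A Technical Appendices

### A.1 Preliminaries on Outer Functions

For a cutoff $\varpi\in(0,1]$ and $\epsilon\in[0,1/2)$, define, for $|\nu|\le\pi$ and $|B|<1$,

$$M(\nu)=\min\{1,\max\{|\nu|/\varpi,\epsilon\}\}^p,\qquad F(B)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2B}{e^{\mathrm i\nu}-B}\log M(\nu)\,d\nu\Big). \tag{18}$$

Then $F$ is the outer function with $F(0)=1$ and boundary modulus $\lambda M$, where $\log\lambda$ is minus the mean of $\log M$. Its Taylor coefficients are real because $M$ is even.

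We use three standard facts [Duren, 1970, Ch. 2]. The function $1-B$ is outer. Products and quotients of outer functions are outer. An outer function with bounded boundary modulus is bounded in the disk. In particular, $F$ is bounded, and so is $1/F$ when $\epsilon>0$.

Direct integration gives

$$2\log\lambda=(1-\epsilon)(2p+1)\frac{\kappa\varpi}{2p},\qquad \iota:=\frac1{2\pi}\int_{-\pi}^\pi(1-M^2)\,d\nu=(1-\epsilon^{2p+1})\frac{\kappa\varpi}{2p}. \tag{19}$$

By Parseval's identity,

$$\|F-1\|_2^2=\lambda^2(1-\iota)-1\le\kappa\varpi+C\varpi^2. \tag{20}$$

### A.2 Proof of Lemma 1

Take $\varpi=\gamma$ and $\epsilon=0$ in (18), and let $G_\infty=F/(1-B)^p$. Concavity of the sine gives $|\nu|/\gamma\le\sin(|\nu|/2)/\sin(\gamma/2)$ for $|\nu|\le\gamma$. Hence $G_\infty$ is bounded, with

$$\|G_\infty\|_\infty\le\lambda\big(2\sin\tfrac\gamma2\big)^{-p}\le(1+C\gamma)\gamma^{-p},\qquad \|(1-B)G_\infty\|_\infty\le\lambda\big(2\sin\tfrac\gamma2\big)^{1-p}.$$

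If $|1-B|\ge2\gamma$, the exponent in (18) has modulus at most $C\gamma/|1-B|$, and so does $F(B)-1$. If $|1-B|<2\gamma$, we use $|F|\le\lambda$. In both cases $|(1-B)(F-1)|\le C\gamma$. Together with (20), this proves the four bounds for $G_\infty$.

Let $G$ be a Fejér mean of $G_\infty$. It is a real polynomial with $G(0)=1$ and $\|G\|_\infty\le\|G_\infty\|_\infty$. As its order grows, $\|G-G_\infty\|_2\to0$. Moreover, $(1-B)G$ differs from the Fejér mean of $(1-B)G_\infty$ by at most $\|G_\infty\|_\infty$ times the first absolute moment of the Fejér kernel, which tends to zero. A sufficiently high order therefore preserves all four bounds, with a larger $C$. □

### A.3 Proof of Lemma 2

Let $g$ be the polynomial of degree less than $p$ that agrees with $\theta^\star$ at the $p$ indices preceding $U_k$. On $U_k$, the remainder $\varrho=\theta^\star-g$ is the $p$-fold cumulative sum of $\Delta^p\theta^\star$. By Cauchy–Schwarz, $\|\Delta^j\varrho_t\|\le Cm^{-j}b_k$ for $j<p$.

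Let $\hat x$ be the polynomial used in block $k$. The mean of $\hat x-g-E_k$ over $I_{k-i}$ equals $E_{k-i}-E_k$ plus the mean of $\varrho$. It thus has norm at most $Cv_k$ for $0\le i<p$.

Write polynomials in the variable $(t-km)/m$. As $m\to\infty$, the linear map from coefficients to these $p$ means converges to integration over $p$ adjacent unit intervals. The limit is invertible, since a scalar polynomial in its kernel has $p$ zeros. Hence the coefficients of $\hat x-g-E_k$ are at most $Cv_k$, and its $j$-th differences are at most $Cm^{-j}v_k$.

The lemma follows from $e-E_k=(\hat x-g-E_k)-\varrho$ and $\Delta^pe=-\Delta^p\theta^\star$. □

### A.4 Proof of Lemma 3

By (4), $s\asymp a^2\sqrt m$ and $a\asymp J^{-p}$. Identity (6), Hoeffding's inequality, and the Gaussian tail bound give, w.o.p.,

$$\|\eta_k\|=O\big(\Lambda s\sqrt T/(am)\big)=O(\Lambda a\sqrt J).$$

Under the conditioning, $e_t$ is deterministic on $I_k$. Lemma 2 gives $\|e_t\|\le Cr_k$, and (9) shows that $r_k$ is at most a negative power of $T$. Write $H=\bar H_k$ and $\phi_t(v)=\frac12\|v\|_H^2+R_t(v)$. On $I_k$, Assumption 1 gives

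$$\|\nabla R_t(v)\|\le C\|v\|(\|v\|+1/J),\qquad |R_t(v)|\le C\|v\|^2(\|v\|+1/J). \tag{21}$$

**Part (a).** We have $A\le\Lambda^{-3}$. Also, $r_k/A=O(\Lambda^3\sqrt{l/m})$ is at most a negative power of $T$. Each test iteration therefore costs $O(A^2)$. By (21), at the end of a trial,

$$\Delta^qy_t=\tfrac12\beta A^2v^\top Hv+O(A^2/\Lambda)+\Delta^q(c_t+\sigma w_t).$$

We insert this into (5) and apply Hoeffding's inequality and the Gaussian tail bound. W.o.p., the first term contributes $v^\top Hv+O(\Lambda/\sqrt l)$, and the last contributes

$$O\big(\Lambda s\sqrt T/(lA^2)\big)=O(\Lambda^3/\sqrt J).$$

All errors are $O(1/\Lambda)$. Clipping the eigenvalues does not increase the Frobenius distance to $H$.

**Part (b).** We condition also on $\hat H$, which is independent of the signs $\xi_t$ of this block. By (21) and $\|u_t\|\le Ca$,

$$y_t=(c_t+\sigma w_t)+u_t^\top He_t+\tfrac12\|u_t\|_H^2+\phi_t(e_t)+o(ar_k). \tag{22}$$

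We multiply by $d_t/(am)$ and sum over $I_k$. The first term gives $-\eta_k$ and the last gives $o(r_k)$. Three terms remain.

(i) We have $\mathbb E\,d_td_t^\top=I_n$ except at $m_0+2q=o(m)$ indices. So the term $u_t^\top He_t$ contributes a vector with mean $\hat H^{-1/2}HE_k+o(r_k)$. Changing one $\xi_t$ changes this vector by $O(r_k/m)$. By McDiarmid's inequality, its fluctuation is $O(\Lambda r_k/\sqrt m)=o(r_k)$ w.o.p.

(ii) The contribution of $\frac12\|u_t\|_H^2$ is odd in $\xi$, so it has mean zero. By the same inequality, it is $o(a)$ w.o.p.

(iii) Let $j=\min\{p,q\}$. Lemma 2 and the Leibniz rule show that the $j$-th difference of $\|e_t\|_H^2$ has $\ell_2$ norm $O(m^{1/2-j}r_k^2)$. The same bound then holds for its $q$-th difference. By (6), (21), and Hoeffding's inequality, the contribution of $\phi_t(e_t)$ is w.o.p.

$$O\Big(\frac{\Lambda r_k^2}{a\sqrt m}\big(m^{-j}+r_k+1/J\big)\Big)=r_k\,O\Big(\Lambda^5\Big[\sqrt{\frac{J}{m^{2j+1}}}+\frac{aJ+1}{\sqrt m}\Big]\Big),$$

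where we used (9). Here $aJ=O(1)$. By (4) and $q\le2p-1$, we have $J=O(T^{(2q+1)/(4p+1)})$ and $1/m=O(T^{-2/(4p+1)})$. Since $q\le2j$, it follows that $J/m^{2j+1}=O(T^{-1/(4p+1)})$. This contribution is therefore $o(r_k)$.

Before the projection in Step 5, we thus have

$$z_k=X_k-\hat H^{-1}HE_k+\hat H^{-1/2}\eta_k+o(r_k).$$

Since $\hat H=H+o(1)$ and $X_k-E_k=\bar\theta_k$, this vector is bounded. The projection is inactive, and (10) follows.

For (11), the bounds (21) give $\phi_t(e_t+u_t)=\frac12\|e_t+u_t\|_H^2+o(r_k^2)$. Note that $\mathbb E\,d_td_t^\top\preceq I_n$ for every $t$. By McDiarmid's inequality, w.o.p. the block mean of $e_t^\top Hu_t$ is $o(r_k^2)$ and that of $\|u_t\|_H^2$ is at most $(1+o(1))na^2$. Finally, $e_t$ has block mean $E_k$. By Lemma 2, the block mean of $\|e_t\|_H^2$ is at most $\|E_k\|_H^2+Cv_k^2$. □

### A.5 Proof of Lemma 4

Let $\mathsf A$ be the backward moving average over $m$ iterations. Then $\bar\theta_k=(\mathsf A\theta^\star)_{km}$, and a difference over $m$ iterations equals $m\mathsf A\Delta$. Hence

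$$\Delta^p\bar\theta_k=m^p(\mathsf A^{p+1}\Delta^p\theta^\star)_{km}.$$

The matrix $H_t$ varies by $O(1/J)$ over a bounded number of blocks. Jensen's inequality and (2) therefore give

$$\sum_k\|\Delta^p\bar\theta_k\|^2_{\bar H_k}\le(1+o(1))\,JP^2(mh)^{2p}. \tag{23}$$

With $m=\lceil\gamma/\omega\rceil$, the right-hand side is $(1+o(1))\gamma^{2p}J\mathcal E$.

The vectors $\eta_k$ are independent and centered. By (6), (2), and (4),

$$\mathbb E\|\eta\|_2^2\le\frac{n}{a^2m^2}\Big(\frac{TQ^2h^{2q}}{\binom{2q}q}+\sigma^2Jm\Big)\le\frac{nJs^2}{a^2m}\le\frac{nJa^2}{\kappa\gamma}.$$

The polynomials $G$ and $S$ have fixed degree. Commuting them with multiplication by $\bar H_k^{1/2}$ thus produces an operator of norm $O(1/J)$. In the definition of $E^0$, the first term is deterministic and the second is centered. Hence

$$\mathbb E\sum_k\|E^0_k\|^2_{\bar H_k}\le\|G\|_\infty^2\,\gamma^{2p}J\mathcal E+\|S-1\|_2^2\,\frac{nJa^2}{\kappa\gamma}+o(Ja^2).$$

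Lemma 1 gives the first displayed bound of Lemma 4. The same computation with $(1-B)G$ and $(1-B)(S-1)$ gives $\mathbb E\|\Delta E^0\|_2^2\le C(\gamma^2+\gamma)Ja^2$. □

### A.6 A Deterministic Scheme Matching Theorem 3

Let $\sigma=0$ and $1\le q<2p$, and fix $\gamma\in(0,1]$. We modify Algorithm 1 and verify the estimates used in Section 4.4.

**Parameters.** Set

$$a^2=Q(h/2)^q/\sqrt n,\qquad m=\lceil T(a/\Lambda)^{1/p}\rceil .$$

Up to powers of $\Lambda$, we have $J\asymp T^{q/(2p)}$ and $m\asymp T^{1-q/(2p)}$. Also $aJ=O(\Lambda)$. By (8) and (23), both $\|b\|_2^2$ and $\|\Delta^p\bar\theta\|_2^2$ are $o(Ja^2)$. Lemma 2 is unchanged.

**Weights.** Let $\mathsf A_i=D_i^{-1}\sum_{j=1}^{D_i}B^j$ and $S=\prod_{i=1}^p(1-\mathsf A_i)$. Then $S(0)=1$, and $G=S/(1-B)^p$ is a polynomial. We have $\|\mathsf A_i\|_\infty\le1$ and $\|(1-B)\mathsf A_i\|_\infty\le2/D_i$, and

$$1-S=\mathsf A_1+\sum_{i=2}^p\mathsf A_i\prod_{i'<i}(1-\mathsf A_{i'}).$$

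Each product is divisible by $1-B$. Choosing $D_1,\dots,D_p$ successively large therefore gives

$$\|1-S\|_\infty\le1+\gamma,\qquad \|(1-B)(1-S)\|_\infty\le\gamma. \tag{24}$$

**Perturbation.** On $I_k^\circ$, let $\xi_t=(-1)^t\sqrt n\,\mathbf e_{i(t)}$. The index $i(t)$ cycles through $1,\dots,n$ and advances every $2\lceil\Lambda\rceil$ iterations. Put $d_t=2^{-q}\Delta^q\xi_t$.

Then $\|d_t\|\le\sqrt n$, and $d_t=\xi_t$ outside a fraction $o(1)$ of each block. Identity (6) holds with $2^{-q}$ in place of $\binom{2q}q^{-1/2}$. Since $\sum_{t\in I_k^\circ}\xi_t\xi_t^\top\preceq(1+o(1))mI_n$, Cauchy–Schwarz gives

$$\|\eta\|_2^2\le(1+o(1))\frac{JQ^2h^{2q}}{4^qa^2}=(1+o(1))Jna^2. \tag{25}$$

**Curvature tests.** Use $l=1$, $\beta=1$, and $A^2=Ta^2/\Lambda^2$, and replace (5) by $2\Delta^qy_t/A^2$. Since $q\ge1$, we have $A=O(1/\Lambda)$. Under (9), $r_k/A=O(\Lambda^3/\sqrt m)$. By (2), $|\Delta^qc_t|/A^2=O(\Lambda^2/\sqrt T)$. Lemma 3(a) follows from (21) as before.

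**Lemma 3(b).** By Lemma 2, $e_t$ has total variation $O(r_k)$ on $I_k$. On $I_k^\circ$, the partial sums of the three sequences

$$\xi_t,\qquad \xi_t\xi_t^\top-I_n,\qquad \xi_t\|\hat H^{-1/2}\xi_t\|_H^2$$

are $O(\Lambda)$. Summation by parts therefore replaces concentration in (i), in (ii), and in the proof of (11).

For (iii), Assumption 1 gives $|R_{t+1}(v)-R_t(v)|\le Ch\|v\|^2$. With (21), the sequence $R_t(e_t)$ has total variation $O(r_k^2(r_k+1/J))$. Since $q\ge1$, identity (6) and the triangle inequality bound the contribution of $\phi_t(e_t)$ by

$$O\Big(\frac{r_k^2}{a}\Big[m^{-j}+\frac{r_k+1/J}m\Big]\Big)=r_k\,O\Big(\Lambda^4\Big[\sqrt{\frac J{m^{2j}}}+\frac{aJ+1}m\Big]\Big),$$

where $j=\min\{p,q\}$. Up to powers of $\Lambda$, we have $J/m^{2j}=O(T^{(q-2j)/(2p)})$, and $q<2j$. This contribution is thus $o(r_k)$, and Lemma 3 holds surely.

**Conclusion.** By (7), (24), and (25),

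$$\sum_k\|E^0_k\|^2_{\bar H_k}\le\big((1+\gamma)^2+o(1)\big)Jna^2,\qquad \|\Delta E^0\|_2^2\le\big(C\gamma^2+o(1)\big)Ja^2 .$$

The argument of Section 4.4 now yields (12) again. Hence $\mathcal R\le(1+C\gamma+o(1))\,na^2$, where $na^2=\sqrt n\,Q(h/2)^q$. Letting $\gamma\to0$ completes the proof of Theorem 3. □
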